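\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\dxh}{\dot{\widehat{x}}{}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Time regularity of risk averse Kalman filters]{A short proof of the time regularity of risk averse deterministic Kalman filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kunisch and Schr\"oder estimate the state of an uncertain linear system by minimizing the entropic risk of a family of Kalman filter energies. Their regularity theorem says that the estimator is of class $W^{1,p}$ for outputs in $L^{2p}$, and of class $C^1$ for continuous outputs. This note derives both assertions from one mean value identity, without the implicit function theorem and without approximating the output. A term missing from their formula for the derivative is restored. As a by-product, their limits for small and large risk aversion are obtained with rates.
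\end{abstract}

\maketitle

\section{Introduction}

This note is concerned with the linear system
\begin{equation}\label{eq:sys}
\begin{aligned}
    \dot x(t) &= A_\sigma x(t) + Bv(t), \qquad x(0) = x_0+\eta,\\
    y(t) &= Cx(t)+\mu(t), \qquad t\in(0,T),
\end{aligned}
\end{equation}
whose state $x(t)\in\R^n$ is to be recovered from the output $y\in L^2(0,T;\R^d)$. The disturbances $\eta\in\R^n$, $v\in L^2(0,T;\R^m)$ and $\mu\in L^2(0,T;\R^d)$ are unknown, and so is the parameter $\sigma$, which belongs to a finite set $\Sigma$.

If $\sigma$ is known, the problem is solved by the filter of Kalman and Bucy \cite{KB61}, which Mortensen \cite{Mor68} interpreted as the minimizer of an energy. For unknown $\sigma$ there is one energy for each parameter. Kunisch and Schr\"oder minimize the mean of these energies in \cite{KS25a}. In \cite{KS25b} they minimize their maximum, and also their entropic risk \cite{FS16} with risk aversion $\theta>0$. The last choice gives an estimator $\xh^\theta$ which is defined only implicitly. The main theorem on it, \cite[Thm.~3.12]{KS25b}, states that
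\[
    y\in L^{2p}\ \Longrightarrow\ \xh^\theta\in W^{1,p}\quad(p=1,2,\dots),
    \qquad
    y\in C\ \Longrightarrow\ \xh^\theta\in C^1,
\]
and gives a formula for the derivative.

The only earlier proof we know of is that of \cite[App.~A]{KS25b}. It treats continuous outputs by the implicit function theorem. A general output is then approximated by continuous ones. This requires showing that the filters, the energies and the estimator depend continuously on $y$, that the derivatives converge in $L^1$ along a subsequence, and that their limit is the weak derivative.

Here the output stays fixed and none of these steps occurs. Lemma~\ref{lem:id} expresses $\xh^\theta(t)-x$ through the residual of the optimality condition at an arbitrary point $x$. The choice $x=0$ bounds the estimator. The choice $x=\xh^\theta(s)$ gives absolute continuity and, after division by $t-s$, the derivative. The whole proof is contained in Section~\ref{sec:main} and covers all real $p\ge1$ as well as $p=\infty$. Our formula for the derivative has one more term than the one printed in \cite{KS25b}, and Remark~\ref{rem:term} shows by an example that this term is needed. Sections~\ref{sec:theta} and~\ref{sec:error} are supplements. They recover the limit results of \cite{KS25b} in sharper form, its other theorem, which represents the worst case estimator, and its error bounds.

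The ingredients are not new. The residual $G$ used below and the positivity of its Jacobian are taken from \cite[App.~A]{KS25b}. Averaging a Jacobian along a segment is the familiar device from textbook proofs of the implicit function theorem. Controlling the displacement of a solution by strong monotonicity is standard in sensitivity analysis, see Dafermos \cite{Daf88} and Alt and Kolumb\'an \cite{AK93}. The closest use of this idea that we know is by Davydov et al.\ \cite[Sec.~III]{DCGRB23}, who obtain a locally Lipschitz curve of equilibria from a $C^1$ curve of parameters. For smooth data, the differential equation for the minimizer is the prediction term of time-varying optimization \cite{FPPR18}. Our observation is that these arguments need only absolute continuity in time, which the Kalman filter provides for every square integrable output.

\section{The Kalman filter}

We first recall the objects from which the estimator is built. The symbol $\|\cdot\|$ stands for the Euclidean and the spectral norm, $\|x\|_S^2=x^\top Sx$, and inequalities between symmetric matrices refer to their quadratic forms.

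Suppose that the system matrix $A$ in \eqref{eq:sys} is known, and let $\Gamma$, $R$, $Q$ be symmetric positive definite matrices of sizes $n$, $m$, $d$. The filter equations are
\begin{alignat}{2}
    \dot\Pi &= A\Pi+\Pi A^\top-\Pi C^\top Q^{-1}C\Pi+BRB^\top, &\qquad \Pi(0)&=\Gamma, \label{eq:ricc}\\
    \dxh &= A\xh+\Pi C^\top Q^{-1}(y-C\xh), & \xh(0)&=x_0. \label{eq:kf}
\end{alignat}
It is classical that $\Pi$, and hence $P=\Pi^{-1}$, is smooth, symmetric and positive definite on $[0,T]$. The argument is recalled in Appendix~\ref{app}. Equation \eqref{eq:kf} is then linear with continuous coefficients and integrable forcing, so it has a unique absolutely continuous solution. The associated energy is
\begin{equation}\label{eq:energy}
    \cV(t,x)=\|x-\xh(t)\|_{P(t)}^2+r(t),
    \qquad
    r(t)=\int_0^t\|y-C\xh\|_{Q^{-1}}^2\dd s .
\end{equation}
It equals the least value of $\|\eta\|_{\Gamma^{-1}}^2+\int_0^t(\|v\|_{R^{-1}}^2+\|\mu\|_{Q^{-1}}^2)\dd s$ among the disturbances that reproduce $y$ on $(0,t)$ and lead to the state $x$ at time $t$, see \cite[Lem.~2.5]{KS25a}. This interpretation will not be used, since the estimator in \cite[(3.9)]{KS25b} is given directly in terms of \eqref{eq:energy}.

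\section{Kalman filtering for uncertain systems}\label{sec:main}

From real analysis we use only the basic properties of absolutely continuous functions on $[0,T]$. They are preserved by sums, products and the exponential. Each of them is differentiable almost everywhere and is the integral of its derivative \cite[Thm.~3.35]{Fol99}, which is therefore also its weak derivative. Derivatives at $0$ and $T$ are one-sided, and $c$ denotes constants independent of time.

\subsection{The family of filters}

Let $\Sigma=\{\sigma_1,\dots,\sigma_N\}$ carry the uniform distribution. Each $\sigma_k$ determines a tuple $\cS_k=(A_k,\Gamma_k,R_k,Q_k)$, and through \eqref{eq:ricc}--\eqref{eq:energy} the functions $\Pi_k$, $P_k$, $\xh_k$, $r_k$ and $\cV_k\ge0$. By compactness of $[0,T]$ there is $\lambda>0$ with
\begin{equation}\label{eq:lambda}
    P_k(t)\ge\lambda I\qquad\text{for all }k\text{ and }t.
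\end{equation}
Let $E$ be the set of times at which all $\xh_k$ and $r_k$ are differentiable, with derivatives given by \eqref{eq:kf} and by the integrand in \eqref{eq:energy}. It has full measure, and $E=[0,T]$ if $y$ is continuous. As $\xh_k$ and $\Pi_k$ are bounded,
\begin{equation}\label{eq:data}
    \|\dxh_k(t)\|+|\dot r_k(t)|\le c\,\bigl(1+\|y(t)\|^2\bigr),\qquad t\in E.
\end{equation}

\subsection{Minimizing the entropic risk}

For $\theta\in(0,\infty)$ the estimator $\xh^\theta(t)$ is defined as the minimizer over $x\in\R^n$ of
\[
    F_\theta(t,x)=\frac1\theta\ln\Bigl(\frac1N\sum_{k=1}^Ne^{\theta\cV_k(t,x)}\Bigr).
\]
We include the risk neutral case $\theta=0$ by setting $F_0=\frac1N\sum_k\cV_k$. In either case $\nabla_xF_\theta=2G/\sum_ke^{\theta\cV_k}$, where
\[
    G(t,x)=\sum_{k=1}^Ne^{\theta\cV_k(t,x)}g_k(t,x),
    \qquad
    g_k(t,x)=P_k(t)\bigl(x-\xh_k(t)\bigr).
\]
The derivatives $M=D_xG$ and, for $t\in E$, $V=\partial_tG$ are
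\begin{align}
    M&=\sum_{k=1}^Ne^{\theta\cV_k}\bigl(P_k+2\theta\,g_kg_k^\top\bigr),\label{eq:M}\\
    V&=\sum_{k=1}^Ne^{\theta\cV_k}\Bigl(\dot P_k(x-\xh_k)-P_k\dxh_k+\theta\,(\partial_t\cV_k)\,g_k\Bigr),\label{eq:V}
\end{align}
with
\begin{equation}\label{eq:dtV}
    \partial_t\cV_k=\|y-C\xh_k\|_{Q_k^{-1}}^2-2\langle g_k,\dxh_k\rangle+\langle x-\xh_k,\dot P_k(x-\xh_k)\rangle .
\end{equation}
Both $G$ and $M$ are continuous on $[0,T]\times\R^n$. The next lemma shows that the estimator exists and provides the identity on which the proof rests.

\begin{lemma}\label{lem:id}
Let $\theta\in[0,\infty)$ and $t\in[0,T]$. Then $F_\theta(t,\cdot)$ has exactly one minimizer $\xh^\theta(t)$. It satisfies $G(t,\xh^\theta(t))=0$, and for every $x\in\R^n$
\begin{equation}\label{eq:id}
    \xh^\theta(t)-x=-\overline M(t,x)^{-1}G(t,x),
    \qquad
    \|\overline M(t,x)^{-1}\|\le\lambda^{-1},
\end{equation}
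where $\overline M(t,x)=\int_0^1M\bigl(t,x+u(\xh^\theta(t)-x)\bigr)\dd u$.
\end{lemma}

\begin{proof}
The function $F_\theta(t,\cdot)\ge\min_k\cV_k(t,\cdot)$ is smooth and coercive. It thus has a minimizer $\xh^\theta(t)$, and every minimizer is a zero of $G(t,\cdot)$. Integrating $D_xG=M$ along the segment from $x$ to $\xh^\theta(t)$ gives $-G(t,x)=\overline M(t,x)(\xh^\theta(t)-x)$. Since $e^{\theta\cV_k}\ge1$, \eqref{eq:lambda} and \eqref{eq:M} imply $M\ge\lambda I$, so $\overline M\ge\lambda I$. This proves \eqref{eq:id}, which also shows that $G(t,\cdot)$ has no other zero.
\end{proof}

We can now prove \cite[Thm.~3.12]{KS25b}.

\begin{theorem}\label{thm:main}
Let $\theta\in[0,\infty)$.
\begin{enumerate}
    \item If $y\in L^{2p}(0,T;\R^d)$ with $1\le p\le\infty$, then $\xh^\theta\in W^{1,p}(0,T;\R^n)$.
    \item If $y\in C([0,T];\R^d)$, then $\xh^\theta\in C^1([0,T];\R^n)$.
\end{enumerate}
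In either case $\xh^\theta$ is absolutely continuous, and at every $t\in E$ it has the derivative
\begin{equation}\label{eq:ode}
    \dxh^\theta(t)=-M(t,\xh^\theta(t))^{-1}\,V(t,\xh^\theta(t)).
\end{equation}
\end{theorem}

\begin{proof}
Taking $x=0$ in \eqref{eq:id} shows that $\xh^\theta$ stays in the closed ball $K$ about the origin of radius $\lambda^{-1}\max_t\|G(t,0)\|$. For fixed $x$ the function $G(\cdot,x)$ is absolutely continuous, because $P_k$, $\xh_k$ and $r_k$ are. By \eqref{eq:data} its derivative satisfies
\begin{equation}\label{eq:Vbound}
    \|V(\tau,x)\|\le h(\tau):=c\,\bigl(1+\|y(\tau)\|^2\bigr),\qquad \tau\in E,\ x\in K.
\end{equation}

Now take $x=\xh^\theta(s)$ in \eqref{eq:id}. Since $G(s,\xh^\theta(s))=0$, for all $s,t\in[0,T]$ we have
\begin{equation}\label{eq:incr}
    \xh^\theta(t)-\xh^\theta(s)=-\overline M(t,\xh^\theta(s))^{-1}\bigl[G(t,\xh^\theta(s))-G(s,\xh^\theta(s))\bigr].
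\end{equation}
The bracket equals $\int_s^tV(\tau,\xh^\theta(s))\dd\tau$. Hence $\|\xh^\theta(t)-\xh^\theta(s)\|\le\lambda^{-1}\int_s^th\dd\tau$ for $s<t$. As $h$ is integrable, $\xh^\theta$ is absolutely continuous.

Fix $s\in E$, divide \eqref{eq:incr} by $t-s$ and let $t\to s$. The difference quotient of $G$ tends to $V(s,\xh^\theta(s))$. By continuity of $M$ and $\xh^\theta$, the matrix $\overline M(t,\xh^\theta(s))$ tends to $M(s,\xh^\theta(s))\ge\lambda I$. This proves \eqref{eq:ode}.

By \eqref{eq:ode} and \eqref{eq:Vbound}, $\|\dxh^\theta\|\le\lambda^{-1}h$ on $E$. If $y\in L^{2p}$, then $h\in L^p$, which gives (i). If $y$ is continuous, then $E=[0,T]$ and the right-hand side of \eqref{eq:ode} is continuous, which gives (ii).
\end{proof}

\begin{remark}\label{rem:term}
The matrix $M$ agrees with \cite[(3.15)]{KS25b}. The vector $V$ in \cite[(3.16)]{KS25b} is \eqref{eq:V} without the last summand of \eqref{eq:dtV}, and with that vector \eqref{eq:ode} is false in general. To see this, let $\theta>0$, $n=m=d=1$, $N=2$, $y=0$ and
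\[
    A_k=0,\qquad B=C=R_k=Q_k=x_0=1,\qquad \Gamma_1=1,\qquad \Gamma_2=2.
\]
Then $\dot\Pi_k=1-\Pi_k^2$, so $\Pi_1\equiv1<\Pi_2$ and $\dot P_1=0<\dot P_2$. From $\xh_k(t)=\exp(-\int_0^t\Pi_k\dd s)$ we get $\xh_2(t)<\xh_1(t)$ for $t>0$. Thus $G(t,\xh_2(t))\ne0$, that is, $\xh^\theta(t)\ne\xh_2(t)$. Along $\xh^\theta$ the two versions of $V$ therefore differ by
\[
    \theta\,e^{\theta\cV_2}\,\dot P_2\,P_2\,(\xh^\theta-\xh_2)^3\neq0\qquad\text{for all }t\in(0,T].
\]
\end{remark}

\begin{remark}
The part of $V$ that is quadratic in $y(t)$ is $\theta\sum_ke^{\theta\cV_k}\|y\|_{Q_k^{-1}}^2g_k$, and the rest is bounded on $K$ by $c(1+\|y\|)$. If $Q_1=\dots=Q_N$, as in the experiments of \cite{KS25b}, the quadratic part is a multiple of $G$ and vanishes along $\xh^\theta$. In that case $y\in L^p$ with $2\le p\le\infty$ already gives $\xh^\theta\in W^{1,p}$.
\end{remark}

\section{Continuity in the risk aversion parameter}\label{sec:theta}

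Identity \eqref{eq:id} also compares different values of $\theta$. The following estimate sharpens the $W^{1,1}$ convergence for $\theta\to0$ stated in \cite[Prop.~4.4]{KS25b}.

\begin{proposition}
Let $y\in L^{2p}(0,T;\R^d)$ with $1\le p\le\infty$, and let $\Theta>0$. There is a constant $c$ such that $\|\xh^\theta-\xh^{\theta'}\|_{W^{1,p}}\le c\,|\theta-\theta'|$ for all $\theta,\theta'\in[0,\Theta]$.
\end{proposition}

\begin{proof}
Write $G_\theta$, $M_\theta$, $V_\theta$ to display the parameter. By \eqref{eq:id} with $x=0$, all $\xh^\theta(t)$ with $\theta\le\Theta$ lie in one closed ball $K$. As functions of $(\theta,x)\in[0,\Theta]\times K$, the maps $G_\theta$ and $M_\theta$ are bounded and Lipschitz, uniformly in $t$. The same holds for $M_\theta^{-1}$, because $M_\theta\ge\lambda I$, and by \eqref{eq:data} for $V_\theta/(1+\|y(t)\|^2)$ with $t\in E$. Taking $x=\xh^{\theta'}(t)$ in \eqref{eq:id} gives
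\[
    \|\xh^\theta(t)-\xh^{\theta'}(t)\|\le\lambda^{-1}\|G_\theta(t,\xh^{\theta'}(t))-G_{\theta'}(t,\xh^{\theta'}(t))\|\le c\,|\theta-\theta'|.
\]
Formula \eqref{eq:ode} then yields $\|\dxh^\theta-\dxh^{\theta'}\|\le c\,|\theta-\theta'|\,(1+\|y\|^2)$ on $E$.
\end{proof}

We turn to the worst case energy $F_\infty=\max_k\cV_k$. In \cite[Sec.~4]{KS25b} its minimizer is shown to be measurable and bounded, and to be the limit of $\xh^\theta$ pointwise and in $L^p$, $p<\infty$. The usual bound for entropic smoothing of a maximum, see for example \cite{Nes05}, gives more.

\begin{proposition}\label{prop:infty}
For each $t\in[0,T]$ the function $F_\infty(t,\cdot)$ has exactly one minimizer $\xh^\infty(t)$, and
\[
    \|\xh^\theta(t)-\xh^\infty(t)\|^2\le\frac{\ln N}{\lambda\theta},\qquad\theta\in(0,\infty).
\]
In particular $\xh^\theta\to\xh^\infty$ uniformly as $\theta\to\infty$, and $\xh^\infty$ is continuous.
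\end{proposition}

\begin{proof}
We suppress $t$. Being continuous and coercive, $F_\infty$ has a minimizer $z$. By \eqref{eq:lambda}, $F_\infty-\lambda\|\cdot\|^2$ is a maximum of convex functions. Hence for $x\in\R^n$ and $u\in(0,1)$
\[
    0\le F_\infty(z+u(x-z))-F_\infty(z)\le u\bigl(F_\infty(x)-F_\infty(z)\bigr)-\lambda u(1-u)\|x-z\|^2.
\]
Dividing by $u$ and letting $u\to0$ gives $\lambda\|x-z\|^2\le F_\infty(x)-F_\infty(z)$, so $z$ is unique. The inequalities $F_\theta\le F_\infty\le F_\theta+\theta^{-1}\ln N$ are immediate from the definitions. They yield
\[
    \lambda\|\xh^\theta-z\|^2\le F_\theta(\xh^\theta)+\theta^{-1}\ln N-F_\theta(z)\le\theta^{-1}\ln N.\qedhere
\]
\end{proof}

For fixed $t$ and finite $\theta$, the equation $G(t,\xh^\theta(t))=0$ can be written as
\begin{equation}\label{eq:weights}
    \sum_{k=1}^Nw_k^\theta P_k(\xh^\theta-\xh_k)=0,
    \qquad
    w_k^\theta=\frac{e^{\theta\cV_k(t,\xh^\theta)}}{\sum_le^{\theta\cV_l(t,\xh^\theta)}}.
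\end{equation}
Letting $\theta\to\infty$ recovers \cite[Thm.~3.6]{KS25b} without subdifferential calculus.

\begin{corollary}\label{cor:rep}
Fix $t\in[0,T]$ and call $k$ active if $\cV_k(t,\xh^\infty)=F_\infty(t,\xh^\infty)$. There are a set $S$ of at most $n+1$ active indices and weights $\alpha_k>0$, $k\in S$, of sum one, such that the vectors $b_k=P_k(\xh^\infty-\xh_k)$, $k\in S$, are affinely independent and
\[
    \xh^\infty=\Bigl(\sum_{k\in S}\alpha_kP_k\Bigr)^{-1}\sum_{k\in S}\alpha_kP_k\xh_k .
\]
\end{corollary}

\begin{proof}
If $l$ is active and $k$ is not, then $w_k^\theta\le e^{\theta(\cV_k-\cV_l)(t,\xh^\theta)}\to0$ as $\theta\to\infty$, by Proposition~\ref{prop:infty}. So a cluster point $\alpha$ of $w^\theta$ is a probability vector supported on the active indices, and $\sum_k\alpha_kb_k=0$ by \eqref{eq:weights}. Among all vectors with these properties choose one whose support $S$ is minimal.

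We conclude with Carath\'eodory's argument. Suppose that $\beta\ne0$ is supported in $S$, with $\sum_k\beta_k=0$ and $\sum_k\beta_kb_k=0$. For $u=\min\{\alpha_k/\beta_k:\beta_k>0\}$ the vector $\alpha-u\beta$ has the same properties as $\alpha$ and smaller support, a contradiction. Hence the $b_k$, $k\in S$, are affinely independent and $|S|\le n+1$. Solving $\sum_k\alpha_kb_k=0$ for $\xh^\infty$ gives the formula.
\end{proof}

\section{Error analysis}\label{sec:error}

For completeness we record the bounds of \cite[Sec.~5]{KS25b} on the distance to the filter $\xh_j$ of the true parameter $\sigma_j$. For finite $\theta$ the argument is the one given there. The worst case now follows by a limit and does not need Corollary~\ref{cor:rep}. Let $\mathcal K$ be a compact set of tuples $(A,\Gamma,R,Q)$ with symmetric positive definite $\Gamma,R,Q$ that contains all $\cS_k$. Put $\delta_k=\|\cS_k-\cS_j\|$, for any fixed norm on tuples.

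\begin{proposition}
There is a constant $c$, depending on $\mathcal K$ but not on $N$, $\theta$ or $t$, such that
\begin{alignat*}{2}
    \|\xh^\theta(t)-\xh_j(t)\|_{P_j(t)}&\le c\,\max_k\delta_k, &\qquad \theta&\in[0,\infty],\\
    \|\xh^\theta(t)-\xh_j(t)\|_{P_j(t)}&\le c\,e^{\theta J}\,\frac1N\sum_{k=1}^N\delta_k, & \theta&\in[0,\infty),
\end{alignat*}
where $J=\max_{k,l}(\cV_k-\cV_l)(t,\xh^\theta(t))$.
\end{proposition}

\begin{proof}
The solution of \eqref{eq:ricc} depends continuously on the tuple. So $\Pi$, $P$ and, by Gronwall's lemma, $\xh$ are bounded uniformly over $\mathcal K$ and $[0,T]$. For bounded $(\Pi,\xh)$ and $\cS\in\mathcal K$, the right-hand sides of \eqref{eq:ricc} and \eqref{eq:kf} are Lipschitz in $(\Pi,\xh,\cS)$ with the integrable constant $c(1+\|y(t)\|)$. Gronwall's lemma therefore gives $\|\xh_k(t)-\xh_j(t)\|\le c\,\delta_k$. For finite $\theta$, \eqref{eq:weights} reads
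\[
    \Bigl(\sum_kw_k^\theta P_k\Bigr)(\xh^\theta-\xh_j)=\sum_kw_k^\theta P_k(\xh_k-\xh_j),
\]
and the uniform upper and lower bounds on $P_k$ yield $\|\xh^\theta-\xh_j\|_{P_j}\le c\sum_kw_k^\theta\delta_k$. Both estimates follow, since $\sum_kw_k^\theta=1$ and $w_k^\theta\le e^{\theta J}/N$. Proposition~\ref{prop:infty} extends the first one to $\theta=\infty$.
\end{proof}

\section{Conclusion}

The time regularity of the entropic risk estimator comes from two properties of its optimality condition: the Jacobian in space is uniformly positive definite, and the dependence on time is absolutely continuous with derivative of order $1+\|y\|^2$. The constants in Theorem~\ref{thm:main} depend on $\theta$, so the argument does not decide whether the worst case estimator, which is continuous, is also absolutely continuous.

\appendix

\section{The Riccati equation}\label{app}

We recall the standard reason why \eqref{eq:ricc} has a positive definite solution on all of $[0,T]$, a fact that is presupposed in the definition of the filter. The maximal solution $\Pi$ is smooth, and it is symmetric by uniqueness. It satisfies $\dot\Pi=\widetilde A\Pi+\Pi\widetilde A^\top+BRB^\top$ with $\widetilde A=A-\frac12\Pi C^\top Q^{-1}C$. Let $U$ solve $\dot U=\widetilde AU$, $U(0)=I$. Variation of constants, once with $\widetilde A$ and once with $A$, gives
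\[
    0<U(t)\Gamma U(t)^\top\le\Pi(t)\le e^{tA}\Gamma e^{tA^\top}+\int_0^te^{sA}BRB^\top e^{sA^\top}\dd s
\]
for all $t\ge0$ in the interval of existence. Thus $\Pi$ is positive definite and cannot blow up in finite time.

\end{document}
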